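\documentclass[10pt, conference]{IEEEtran}
\usepackage{amsmath,amssymb,listings,cite}
\newtheorem{example}{Example}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\newcommand{\Z}{\mathbb{Z}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\id}[1]{\texttt{#1}}
\newcommand{\Ok}{\mathit{Ok}}
\newcommand{\Safe}{\mathit{Safe}}
\newcommand{\Val}{\mathit{Val}}
\newcommand{\Edge}{\mathit{Edge}}
\newcommand{\Apart}{\mathit{Apart}}
\newcommand{\In}{\mathit{In}}
\newcommand{\code}{\mathit{code}}
\newcommand{\dec}{\mathit{dec}}
\newcommand{\col}{\mathit{col}}
\newcommand{\step}{\mathit{step}}
\newcommand{\size}{\mathit{size}}
\newcommand{\diff}{\mathit{diff}}
\newcommand{\bq}{\mathbf{q}}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\br}{\mathbf{r}}

\begin{document}
\title{The Limits of Literal-Wise Reduction for\\
  Algebraic Data Types with Size Constraints}
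\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
  Hojjat and R\"ummer decide quantifier-free constraints over algebraic
  data types (ADTs) by replacing each literal with a fixed formula over
  uninterpreted functions and linear integer arithmetic (EUF+LIA). Once
  term sizes may be constrained, their reduction can make an
  unsatisfiable formula satisfiable, and they resort to unfolding. We
  determine when better rules can avoid this. For formulas whose
  selectors are guarded by their testers, an ADT with size constraints
  has an equisatisfiable literal-wise reduction to quantifier-free
  EUF+LIA if and only if it is \emph{thin}: beside a recursive argument,
  a constructor has only arguments of finite sorts. Lists over an
  enumeration therefore have a linear-size reduction that needs no
  unfolding. Binary trees and lists of natural numbers have no
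  equisatisfiable literal-wise reduction, even without selectors,
  whatever auxiliary variables and functions the rules use. This lower
  bound needs no complexity assumption.
\end{abstract}

\section{Introduction}

A convenient way to support a theory in an SMT solver is to rewrite its
literals, one at a time, into theories that the solver already has.
Hojjat and R\"ummer~\cite{HR} showed that algebraic data types (ADTs)
can be handled like this. Six rules translate a quantifier-free ADT
formula into an equisatisfiable formula over uninterpreted functions and
linear integer arithmetic (EUF+LIA). The Boolean structure is kept, and
for a fixed ADT the result has linear size.

Their rules for \emph{size constraints} preserve satisfiability in one
direction only, because they do not limit the number of terms of a given
size. The gap is closed in~\cite{HR} by incremental unfolding, which
terminates on all inputs precisely for the \emph{expanding} ADTs. This
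leaves open whether the gap comes from the particular rules or from the
method. A rule could, after all, represent a term by many integers, guess
witnesses, and consult tables that it shares with all other literals.

We answer the question for every ADT, for formulas whose selectors are
guarded by their testers. Call a reduction \emph{exact} if it preserves
both satisfiability and unsatisfiability. Our contributions are
(i)~an exact literal-wise reduction for all \emph{thin} ADTs, a class
that contains both the lists and the natural numbers used as examples
in~\cite{HR};
(ii)~a proof that no other ADT has an exact literal-wise reduction;
(iii)~a proof that the rule of~\cite{HR} for disequalities, which only
renames variables, can be part of an exact reduction if and only if the
number of terms grows polynomially with their size.

\subsection{Related Work}

\paragraph{ADTs with Size Constraints}
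Zhang, Sipma, and Manna~\cite{ZSM} decide term algebras with size
constraints through counting constraints, which depend on how many terms
the input requires to be distinct. Size can also be treated by
instantiating the axioms of a local theory~\cite{Sof}, or by
unfolding~\cite{SDK,PGW}; Pham, Gacek, and Whalen~\cite{PGW} bound the
number of unfolding steps in terms of the input formula. For strings,
solvers use a cardinality rule~\cite{Liang} or encode a system of
disequalities jointly~\cite{Chen}. All these methods look at several
literals together. Our results say when this is unavoidable for
translations to EUF+LIA. We know of no earlier lower bound of this kind,
and of no earlier exact literal-wise reduction for lists over an
enumeration with size constraints.

\paragraph{Reductions between Theories}
Reduction of data structures to simpler theories was developed by Kapur,
Majumdar, and Zarba~\cite{KMZ}. Shah, Mora, and Seshia~\cite{SMS} reduce
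ADTs without size to EUF alone, using acyclicity axioms that depend on
the whole input. Literal-wise reductions are the SMT counterpart of gadget
reductions, or pp-constructions, between constraint satisfaction
problems~\cite{BOP}.

\paragraph{Techniques}
Our construction combines the ranking of words in a regular
language~\cite{GS}, a witness for each disequality as in array
extensionality~\cite{Stump}, and the standard colouring of distance
graphs~\cite{EES}. The lower bound uses indiscernibles in the sense of
Ehrenfeucht and Mostowski~\cite{EM}. It is related in spirit to the
analysis of infinite cliques in Presburger arithmetic~\cite{SS,BGLZ},
where there are no uninterpreted functions to keep consistent.

\section{Preliminaries}

We use the setting of~\cite{HR}. An ADT has finitely many sorts and
constructors $f:\sigma_1\times\dots\times\sigma_n\to\sigma_0$. Each sort
denotes its set of constructor terms, which is assumed to be non-empty.
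The size~$|t|$ counts the constructor occurrences in~$t$.

A \emph{basic formula} is built with $\wedge$ and $\vee$ from LIA
literals over integer variables and from the ADT literals
\begin{equation}\label{eq:lits}
  f(x_1,\dots,x_n)\approx x_0,\quad x\approx y,\quad
  x\not\approx y,\quad |x|\approx v .
\end{equation}
Here $v$ is an integer variable, and the other variables have ADT sorts.
Nested terms are flattened with fresh variables. A tester
$\mathit{is}_f(x)$ abbreviates $f(\bar y)\approx x$ with fresh~$\bar y$,
and its negation is a disjunction of testers. A \emph{guarded selector}
$\mathit{is}_f(x)\wedge f^j(x)\approx y$ abbreviates a constructor literal
with $y$ in position~$j$. Formulas are basic unless we say otherwise.

\begin{definition}
  A \emph{literal-wise reduction} represents each ADT variable~$x$ by a
  tuple~$\tilde x$ of $d$ integer variables, for a fixed~$d$. It provides
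  a \emph{range formula} $\In_\sigma(\tilde x)$ for each sort, and a
  \emph{rule} for each of the finitely many shapes of literals
  in~\eqref{eq:lits}. These are arbitrary quantifier-free EUF+LIA
  formulas. Their uninterpreted functions and constants are shared. Their
  auxiliary variables, which we write with~$\exists$, are fresh at each
  use.

  The \emph{reduct}~$\tilde\phi$ of~$\phi$ replaces each ADT literal by
  its rule, keeps the LIA literals, and conjoins the range formula of
  each ADT variable. The reduction is \emph{sound} if $\tilde\phi$ is
  satisfiable whenever $\phi$ is, and \emph{exact} if the converse holds
  too. It is \emph{plain} if the rule for $x\not\approx y$ is the
  disequality $\tilde x\not\approx\tilde y$ of tuples.
\end{definition}

The reduction of~\cite{HR} is sound and plain, with $d=1$. The definition
also covers unfolding every variable to a fixed depth, adding finitely
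many ground axioms, and instantiating axioms with a fixed set of terms
over the variables of one literal.

A sort \emph{reaches} itself and every sort reached by an argument sort of
one of its constructors. An argument of a constructor is
\emph{recursive} if its sort reaches the result sort. Both sorts are then
infinite.

\begin{definition}
  An ADT is \emph{thin} if, for every recursive argument of a constructor,
  all other arguments of that constructor have finite sorts. Otherwise it
  is \emph{thick}. A set of terms has \emph{polynomial growth} if, for
  some~$c$ and all $n\geq1$, it has at most $cn^c$ terms of size at
  most~$n$. An ADT has polynomial growth if all its sorts do.
\end{definition}

\begin{theorem}\label{thm:main}
  For basic formulas over any fixed ADT:
  \begin{enumerate}
  \item an exact literal-wise reduction exists if and only if the ADT is
    thin;
  \item an exact plain literal-wise reduction exists if and only if the
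    ADT has polynomial growth.
  \end{enumerate}
\end{theorem}

Theorem~\ref{thm:main} follows from Theorems~\ref{thm:thin},
\ref{thm:plain}, and~\ref{thm:thick}.

\begin{example}\label{ex:sorts}
  The first three of these sorts are from~\cite{HR}.
\begin{lstlisting}
Nat    { one; succ(Nat pred); };
Colour { red; green; blue; };
CList  { nil; cons(Colour head, CList tail); };
Tree   { leaf; node(Tree left, Tree right); };
NList  { none; more(Nat first, NList rest); };
\end{lstlisting}
  Consider each together with the sorts that it reaches. \id{Nat} has
  polynomial growth, \id{CList} is thin with exponential growth, and
  \id{Tree} and \id{NList} are thick. Of these four ADTs, \id{CList} and
  \id{Tree} are the expanding ones. Thinness is thus independent of the
  criterion for termination of unfolding.\hfill\IEEEQED
\end{example}

\section{An Example: Lists without Unfolding}\label{sec:example}

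Represent the colours by $0,1,2$. Represent a \id{CList}~$x$ by its
length~$n_x$ and its rank~$r_x$ among the $3^{n_x}$ lists of that length.
Powers of three are not available in LIA, so we use an uninterpreted
function~$N$, with the local test
\begin{align*}
  \Ok(i) ={}& i<0 \;\vee\; (i\approx0\wedge N(0)\approx1)\;\vee\\
  & (i>0\wedge N(i-1)\geq0\wedge N(i)\approx3N(i-1)).
\end{align*}
Put $\Safe(i)=\Ok(i)\wedge\Ok(i-1)$. The range formula is
$n_x\geq0\wedge\Safe(n_x)\wedge0\leq r_x<N(n_x)$. Equations are translated
componentwise, and the other rules for lists are
\begin{align*}
  \id{nil}\approx x \;\Longrightarrow\;& n_x\approx0\\
  \id{cons}(a,y)\approx x \;\Longrightarrow\;&
     n_x\approx n_y+1\wedge r_x\approx r_y+\tilde aN(n_y)\\
  |x|\approx v \;\Longrightarrow\;& v\approx2n_x+1\\
  x\not\approx y \;\Longrightarrow\;& n_x\not\approx n_y\;\vee\\
     &\exists k.\,\big(1\leq k\leq n_x\wedge\Safe(k)\;\wedge\\
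     &\qquad N(k-1)\leq|r_x-r_y|<N(k)\big).
\end{align*}
The product $\tilde aN(n_y)$ stands for a split into three cases.

A model of a reduct need not interpret $N$ correctly. However, the last
rule makes an error in $N$ cost more than it gains. Take ten pairwise
distinct lists of length two. The range formula forces $N(1)=3M$ and
$N(2)=9M$, where $M=N(0)$. If $M=1$, there are only nine ranks. If
$M\neq1$, the witness $k=1$ is unavailable, so any two ranks differ by at
least~$3M$, and only three lists fit. The next section shows that these
rules are exact.

\section{Exact Reduction of Thin ADTs}

\subsection{Reduction for Paths}

Let $G$ be a finite, strongly connected directed multigraph, with numbered
vertices, ordered edges, and a distinguished vertex~$o$. A single vertex
without edges is allowed, and paths may repeat vertices and edges. Let
$P(q,n)$ be the set of paths of length~$n$ from $q$ to~$o$. For
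$p\in P(q,n)$ put $\code(p)=(q,n,r)$, where $r$ is the number of
lexicographically smaller paths in $P(q,n)$. We introduce a unary function
symbol~$N_q$ for each vertex~$q$.

\begin{lemma}\label{lem:paths}
  There are EUF+LIA formulas $\Val$, $\Edge_e$ (for each edge~$e$), and
  $\Apart$ over integer triples, quantifier-free up to auxiliary
  variables, with the following properties.
  \begin{enumerate}
  \item Suppose $N_q(n)=|P(q,n)|$ for all $q$ and $n\geq0$. Then
    $\Val(\code(p))$, $\Edge_e(\code(ep),\code(p))$, and
    $\Apart(\code(p),\code(p'))$ hold for all paths $p$, $ep$, and
    $p'\neq p$ that end in~$o$.
  \item For \emph{every} interpretation of the $N_q$ there is a map~$\dec$
    on the triples satisfying $\Val$, with $\dec(q,n,r)\in P(q,n)$. For
    such triples, $\Edge_e(\xi,\xi')$ implies
    $\dec(\xi)=e\,\dec(\xi')$, and $\Apart(\xi,\xi')$ implies
    $\dec(\xi)\neq\dec(\xi')$.
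  \end{enumerate}
\end{lemma}

\begin{table*}[t]
\fbox{\begin{minipage}{0.98\linewidth}
  $N(i)$ is the vector $(N_q(i))_q$, $\|\cdot\|$ is the sum of the entries,
  and $\mathbf 1_o$ is the unit vector of~$o$. In $\Val$, the dependence
  on~$q$ stands for a disjunction over the vertices. In $\Edge_e$, the sum
  ranges over the edges $e'<e$ with the same source as~$e$.
  \begin{align*}
    \Ok(i) &\;=\; i<0\;\vee\;(i\approx0\wedge N(0)\approx\mathbf 1_o)\;\vee\;
      (i>0\wedge N(i-1)\geq0\wedge N(i)\approx A\,N(i-1))\\
    \Safe(i) &\;=\; \Ok(i)\wedge\Ok(i-1)\wedge\dots\wedge\Ok(i-\kappa)\\
    \Val(q,n,r) &\;=\; n\geq0\;\wedge\;n\equiv_\omega\chi(q)\;\wedge\;
      \Safe(n)\;\wedge\;0\leq r<N_q(n)\\
    \Edge_e(q,n,r;\,q',n',r') &\;=\; q\approx\mathit{src}(e)\;\wedge\;
      q'\approx\mathit{tgt}(e)\;\wedge\;n\approx n'+1\;\wedge\;
      r\approx r'+\textstyle\sum_{e'}N_{\mathit{tgt}(e')}(n')\\
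    \Apart(q,n,r;\,q',n',r') &\;=\; q\not\approx q'\;\vee\;n\not\approx n'\;\vee\\
      &\qquad\exists k.\,\big(1\leq k\leq n\wedge\Safe(k)\wedge
      \|N(k-1)\|\leq|r-r'|<\|N(k)\|\big)
  \end{align*}
\end{minipage}}
\caption{Formulas for paths in a graph with a vertex of out-degree at
  least two}
\label{tab:paths}
\end{table*}

\begin{IEEEproof}
  If all out-degrees are at most one, then $|P(q,n)|\leq1$. Let $\Val$ say
  that $r=0$ and $P(q,n)\neq\emptyset$, which is an LIA condition. Let
  $\Edge_e$ check the endpoints of~$e$ and $n=n'+1$, and let $\Apart$ be
  disequality of triples. Both properties are immediate.

  Otherwise, the adjacency matrix~$A$ is irreducible with spectral radius
  $\rho>1$. Let $\omega$ be its period. Each vertex has a class
  $\chi(q)\in\Z/\omega\Z$, with $\chi(o)=0$ and $\chi(q)=\chi(q')+1$ for
  every edge from $q$ to~$q'$. Write $\|z\|$ for the sum of the entries
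  of~$z$. By Perron--Frobenius theory~\cite{Seneta}, there are $c\geq1$
  and~$n_0$ such that
  \begin{align}
    \|z\|\leq\|A^jz\|&\leq c\rho^j\|z\| && (z\geq0,\ j\geq0),\label{eq:pf1}\\
    |P(q,n)|&\geq\rho^n/c && (n\geq n_0,\ n\equiv_\omega\chi(q)).\label{eq:pf2}
  \end{align}
  The first inequality holds because every vertex has an incoming edge.
  Fix an integer $\kappa\geq n_0$ with $\rho^\kappa\geq3c^2$, and use the
  formulas of Table~\ref{tab:paths}.

  For property~1, only $\Apart$ with $(q,n)=(q',n')$ needs an argument.
  We have $\|N(0)\|=1\leq|r-r'|<\|N(n)\|$, so the least $k\geq0$ with
  $|r-r'|<\|N(k)\|$ is a witness.

  For property~2, fix any interpretation. Call $i\geq0$ a \emph{break} if
  $\Ok(i)$ fails, and \emph{safe} if $\Safe(i)$ holds.

  \emph{Colouring below a break.} For each break~$\beta$ we construct a
  colouring $\col_\beta$ of~$\Z$, with at most $\rho^{\beta+\kappa}/c$
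  colours, that separates $r$ and $r'$ whenever
  \begin{equation}\label{eq:window}
    \|N(k-1)\|\leq|r-r'|<\|N(k)\|
  \end{equation}
  for some safe~$k$ with $1\leq k<\beta$. Split these~$k$ into maximal
  intervals $[a,b]$. For one interval, put $\ell=b-a+1$ and
  $m=\|N(a-1)\|$. By~\eqref{eq:pf1}, condition~\eqref{eq:window} with
  $k\in[a,b]$ implies $m\leq|r-r'|<c\rho^\ell m$. If $m=0$ there is
  nothing to separate. Otherwise $\lfloor r/m\rfloor$ and
  $\lfloor r'/m\rfloor$ differ by at least~$1$ and at most
  $\lceil c\rho^\ell\rceil$. So the colouring
  \[
    r\mapsto\lfloor r/m\rfloor \bmod (\lceil c\rho^\ell\rceil+1)
  \]
  separates them, with at most
  $3c\rho^\ell\leq\rho^{\ell+\kappa}/c$ colours.

  Since $b$ is safe and $b+1$ is not, $b+1$ is a break. Hence none of
  $b+1,\dots,b+\kappa$ is safe, and the extended intervals $[a,b+\kappa]$
  are disjoint subsets of $[1,\beta+\kappa]$. The product~$\col_\beta$ of
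  our colourings thus has at most $\rho^{\beta+\kappa}/c$ colours. This
  bound also holds for the empty product, since $\rho^\kappa\geq c$.
  By~\eqref{eq:pf2}, for each~$q$ with $\chi(q)\equiv_\omega\beta+\kappa$
  we can fix an injection $\iota_{\beta,q}$ from the colours into
  $P(q,\beta+\kappa)$.

  \emph{Decoding.} Suppose $i\geq1$, $\Ok(i)$, and $0\leq r<N_q(i)$. Then
  $N_q(i)$ is the sum of the non-negative numbers
  $N_{\mathit{tgt}(e)}(i-1)$ over the edges leaving~$q$. So exactly one
  edge~$e$ and triple $(q',i-1,r')$ satisfy both
  $\Edge_e(q,i,r;q',i-1,r')$ and $0\leq r'<N_{q'}(i-1)$. We call the step
  to that triple \emph{peeling off}~$e$.

  Let $\xi=(q,n,r)$ satisfy $\Val$. If $[0,n]$ has no break, then $N$ is
  correct on $[0,n]$, and we let $\dec(\xi)$ be the path with code~$\xi$.
  Otherwise let $\beta$ be the last break in $[0,n]$. As $n$ is safe,
  $n>\beta+\kappa$. Peel off edges until a triple
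  $(q_*,\beta+\kappa,r_*)$ is reached, and let $p$ be the path formed by
  these edges. Then $\chi(q_*)\equiv_\omega\beta+\kappa$, and we put
  \[
    \dec(\xi)=p\;\iota_{\beta,q_*}(\col_\beta(r_*))\in P(q,n).
  \]

  \emph{Correctness.} Let $\xi$ and $\xi'$ satisfy $\Val$. If
  $\Edge_e(\xi,\xi')$, they have the same last break or none, and peeling
  leads from $\xi$ to $\xi'$ through~$e$. Hence
  $\dec(\xi)=e\,\dec(\xi')$.

  Suppose $\Apart(\xi,\xi')$. We may assume $\xi=(q,n,r)$ and
  $\xi'=(q,n,r')$, with a witness~$k$. If $[0,n]$ has no break, then
  $|r-r'|\geq\|N(k-1)\|\geq1$, and the paths differ. Otherwise we may
  assume that both triples yield the same prefix~$p$. Peeling has then
  subtracted the same amounts from $r$ and~$r'$, so
  \[
    |r-r'|=|r_*-r'_*|<\|N(\beta+\kappa)\|.
  \]
  If $k\geq\beta$, then $k>\beta+\kappa$ because $k$ is safe.
  By~\eqref{eq:pf1} this gives
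  $\|N(k-1)\|\geq\|N(\beta+\kappa)\|$, which
  contradicts~\eqref{eq:window}. So $k<\beta$. Then $r_*$ and $r'_*$ have
  different colours, and the paths differ.
\end{IEEEproof}

The rules of Section~\ref{sec:example} are the case of one vertex with
three loops, where $\rho=3$ and $c=\omega=\kappa=1$.

\subsection{From Paths to Terms}

\begin{theorem}\label{thm:thin}
  Every thin ADT has an exact literal-wise reduction for basic formulas.
  Every ADT of polynomial growth has one that is plain and uses no
  uninterpreted symbols.
\end{theorem}

\begin{IEEEproof}
  Let $S$ be a class of mutually reachable sorts of a thin ADT. We build a
  graph~$G_S$ whose vertices include~$S$. Consider a constructor~$f$ with
  result sort $\sigma\in S$ and a recursive argument of sort~$\sigma'$.
  For each of the finitely many choices~$\bar u$ of terms for its other
  arguments, add a path of length $1+\sum_j|u_j|$ from $\sigma$
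  to~$\sigma'$, with new edges and new inner vertices. Call it the
  \emph{track} of $(f,\bar u)$. The graph $G_S$ is strongly connected.

  Following recursive arguments from the root decomposes a term~$t$ of
  sort $\sigma\in S$ into a path~$p$ from $\sigma$ to some $o\in S$, and a
  term $g(t_1,\dots,t_m)$ of sort~$o$ whose constructor has no recursive
  argument. This decomposition is a bijection, and
  $|t|=|p|+1+\sum_j|t_j|$. The sorts of the~$t_j$ do not reach~$S$. By
  induction on the classes we can therefore define
  \[
    \code(t)=(g,\code(p),\code(t_1),\dots,\code(t_m)).
  \]
  Here $g$ is a numerical tag, and the tuple is padded with zeros to a
  length that depends only on~$S$. Variables are padded further to a
  common length~$d$.

  Apply Lemma~\ref{lem:paths} to each pair $(G_S,o)$, with separate
  function symbols. The following formulas are defined by the same
  induction, with a case split over the tag.
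  \begin{itemize}
  \item $\In_\sigma$ requires a tag~$g$ as above, a path code that starts
    at~$\sigma$ and satisfies $\Val$, the range formulas of the subcodes,
    and zero padding.
  \item $x\approx y$ becomes equality of codes.
  \item $x\not\approx y$ says that the tags differ, or that they agree and
    either the path codes satisfy $\Apart$ or two corresponding subcodes
    satisfy the disequality rule.
  \item $|x|\approx v$ says that $v$ is one more than the sum of the path
    length and the sizes of the subcodes.
  \item If $g$ has result sort~$o$ and no recursive argument, then
    $g(x_1,\dots,x_m)\approx x_0$ says that $\tilde x_0$ is
    $(g,(o,0,0),\tilde x_1,\dots,\tilde x_m)$, up to padding.
  \item If argument~$i$ of~$f$ is recursive, then
    $f(x_1,\dots,x_n)\approx x_0$ is a disjunction over~$\bar u$. It
    requires $\tilde x_j\approx\code(u_j)$ for $j\neq i$, and that
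    $\tilde x_0$ and $\tilde x_i$ agree outside their path codes. The
    path codes must be linked by the $\Edge$ formulas of the track of
    $(f,\bar u)$, through auxiliary triples satisfying $\Val$.
  \end{itemize}
  Given a model of~$\phi$, encode its terms and interpret the $N_q$
  correctly. By property~1, all range formulas and the rules of all true
  literals can be satisfied. Given a model of~$\tilde\phi$, decode the
  path codes with $\dec$ and reassemble the terms. By property~2 and
  induction, each literal whose rule holds becomes true. Since $\phi$ is
  monotone in its literals, the reduction is exact.

  A thick ADT has exponentially many terms of size at most~$n$: repeat a
  recursive context, with two choices for a side argument each time. So
  does a thin ADT in which some $G_S$ has a vertex of out-degree at least
  two, by~\eqref{eq:pf2}. Under polynomial growth, only the first case of
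  Lemma~\ref{lem:paths} therefore occurs. No function symbols are used,
  and $\code$ is a bijection onto the solutions of $\In_\sigma$. The
  disequality rule can then be replaced by $\tilde x\not\approx\tilde y$.
\end{IEEEproof}

In~\cite{HR}, a selector~$f^j$ may also be applied to a term~$u$ that does
not start with~$f$, and then has an unspecified value. If there are only
finitely many such~$u$, a rule for $f^j$ can list them, and use a tuple of
uninterpreted constants as the code of each value $f^j(u)$. For \id{Nat}
and \id{CList} we thus obtain exact reductions for the full language
of~\cite{HR}.

\section{Stretching Models of a Reduct}

Our lower bounds start from models of \emph{satisfiable} formulas with
many distinct terms. In the limit, these give infinitely many terms of one
non-standard size. We then map the limit back to~$\Z$, so that this size
becomes a fixed integer while arbitrarily many of the terms remain. This
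section provides the tools.

\subsection{Certificates}

We may assume that there is a single function symbol~$F$: replace the
$i$-th symbol, applied to~$\bar u$, by $F(i,\bar u,0,\dots,0)$. With more
auxiliary variables, every quantifier-free EUF+LIA formula~$\psi$ becomes a
conjunction of
(a)~linear equations with integer coefficients and constants,
(b)~a Boolean combination of atoms $y\geq0$, and
(c)~equations $F(\bar y)\approx y_0$ over variables.
Divisibility is expressed through quotient and remainder.

A \emph{$\Z$-group} is a model of the first-order theory of
$(\Z,0,1,+,<)$. It contains $\Z$ as a convex subgroup. A
\emph{certificate} for~$\psi$ is a tuple of values for all its variables,
in some $\Z$-group, that satisfies (a) and~(b). Each equation in~(c) gives
a \emph{cell} of the certificate, consisting of \emph{arguments} and a
\emph{value}. A set of certificates is \emph{consistent} if cells with
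equal arguments have equal values. This means that all of them
\emph{agree} with one interpretation of~$F$.

Signs range over $\{-,0,+\}$. An additive map into~$\Z$ that fixes~$1$ and
preserves the signs of the entries sends certificates to certificates.

\subsection{Indiscernible Families}

Let $Z_1$ be a countable $\Z$-group with an interpretation of~$F$. Let
$Z^*$ be its ultrapower by a non-principal ultrafilter on~$\N$, with $F$
defined coordinatewise. We call the coordinates~$\nu$ \emph{stages}, and
the class of a sequence its \emph{limit}. ``Almost all'' refers to the
ultrafilter. Spans and subspaces are taken in the ordered $\Q$-vector
space $V=Z^*\otimes\Q$.

\begin{definition}
  Let $n\in Z^*$ be positive, and put
  \[
    H=\{u\in V\mid |u|\leq cn\text{ for some }c\in\N\}.
  \]
  Let $B$ be a subspace such that $1\in B$ and $B\cap H$ is convex. A
  \emph{family over $(B,n)$} consists of certificates $\bq_i$ ($i\in\Q$)
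  for one formula and $\bp_{ij}$ ($i<j$ in~$\Q$) for another, over $Z^*$
  and agreeing with~$F$, such that:
  \begin{enumerate}
  \item[(I1)] For each $u\in B$ and each rational linear form~$\lambda$
    in $n$ and the entries of the $\bq_{i_a}$ and $\bp_{i_ai_b}$, the
    sign of $u+\lambda$ is the same for all $i_1<\dots<i_k$.
  \item[(I2)] The span of the entries of all $\bq_i-\bq_j$ meets $H$ only
    in~$0$.
  \end{enumerate}
  The tuples $\bp_{ij}$ may be empty.
\end{definition}

Families arise as limits of finite sets. Let $X$ be a finite ordered set,
with tuples $\bq(x)$ and $\bp(x,y)$ over~$Z_1$ of fixed lengths at
most~$e$. Let $\nu,n\geq1$ be natural numbers, and let $J\subseteq Z_1$ be
finite. A set $Y\subseteq X$ of $\nu$ elements is
\emph{$(\nu,J,n)$-uniform} if
\begin{itemize}
\item the condition in (I1) holds for increasing tuples from~$Y$, for all
  $u\in J$ and all forms with integer coefficients in $[-\nu,\nu]$; and
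\item the $\bq(x)$ with $x\in Y$ are entrywise congruent modulo~$n^2$.
\end{itemize}
Fix an enumeration of~$\Q$ that starts with~$0$. We index the members
of~$Y$, preserving order, by the first $\nu$ rationals of this enumeration.

\begin{lemma}\label{lem:ramsey}
  \begin{enumerate}
  \item There is a number $R=R(\nu,e,|J|)$, independent of~$n$, such that
    $X$ has a $(\nu,J,n)$-uniform subset whenever $|X|\geq Rn^{2e}$.
  \item Let the tuples be certificates for two fixed formulas, agreeing
    with~$F$. Suppose a $(\nu,J_\nu,n_\nu)$-uniform set with
    $n_\nu\geq\nu$ is given at almost all stages, and let $n$ be the limit
    of the~$n_\nu$. Let $B$ be as in the definition, and suppose that each
    element of $B\cap Z^*$ lies in $J_\nu$ at almost all stages. Then the
    limits of the tuples form a family over $(B,n)$.
  \end{enumerate}
\end{lemma}

\begin{IEEEproof}
  1) There are at most $n^{2e}$ congruence classes, so one has at least
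  $R$ members. For each $k\leq\nu$, colour its $k$-subsets by the signs in
  question. The number of colours is bounded in terms of $\nu$, $e$,
  and~$|J|$. Apply the finite Ramsey theorem for $k=1,\dots,\nu$ in turn.

  2) After clearing denominators, each instance of (I1) holds at almost
  all stages. An integer combination of entries of the $\bq_i-\bq_j$ is
  divisible by $n_\nu^2$ at almost all stages. If it lies in~$H$, its
  absolute value is also at most $cn_\nu<n_\nu^2$ at almost all stages, so
  it is zero.
\end{IEEEproof}

Fix a family over $(B,n)$. Let $L$ be the span of $B$ and the entries of
all~$\bq_i$. Let $\Lambda_k$ be the additive group generated by~$1$ and the
entries of the $\bq_i$ and $\bp_{ij}$ with $i,j\in\{1,\dots,k\}$.

Let $\Gamma$ be the group of order automorphisms of~$\Q$. By (I1), each
$\gamma\in\Gamma$ induces an order-preserving linear automorphism of the
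span of $B$, $n$, and all entries. It fixes $n$ and each element of~$B$,
and sends $\bq_i$ to $\bq_{\gamma i}$ and $\bp_{ij}$ to
$\bp_{\gamma i,\gamma j}$.

\begin{lemma}\label{lem:fixed}
  \begin{enumerate}
  \item $\Gamma$ fixes every element of $L\cap H$.
  \item Let $U$ be spanned by some entries of~$\bq_0$, and let
    $u\in B+\sum_{\gamma\in\Gamma}\gamma U$. If $u\in H$, or if $u$ is an
    entry of~$\bq_0$, then $u\in B+U$.
  \item Every element of $\Lambda_k$ fixed by~$\Gamma$ lies
    in~$\Lambda_3$.
  \end{enumerate}
\end{lemma}

\begin{IEEEproof}
  1) For $u\in L\cap H$, the element $\gamma u-u$ lies both in~$H$ and in
  the span named in~(I2).

  2) Write $u=u_0+\sum_{i\in I}\lambda_i(\bq_i)$, where $u_0\in B$, $I$ is
  finite, and the forms~$\lambda_i$ use only the positions that span~$U$.
  In both cases $u$ is fixed by every $\gamma$ with $\gamma0=0$. For
  $i\in I\setminus\{0\}$, take a $\gamma$ that moves~$i$ and fixes $0$ and
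  the rest of~$I$. Then $\lambda_i(\bq_i)=\lambda_i(\bq_{\gamma i})$.
  By~(I1), $\lambda_i(\bq_j)$ does not depend on~$j$, so
  $\lambda_i(\bq_i)=\lambda_i(\bq_0)\in U$.

  3) Assume $k>3$, put $\br_{ij}=(1,\bq_i,\bq_j,\bp_{ij})$, and write the
  element as $u=\sum_{1\leq i<j\leq k}\lambda_{ij}(\br_{ij})$ with integer
  forms. Fix $i<j$. The sum keeps its value if the index~$i$ of the tuples
  is replaced throughout by $i'=i-\frac12$, or $j$ by $j'=j+\frac12$, or
  both. The alternating sum of these four expressions gives
  \[
    \lambda_{ij}(\br_{ij})=\lambda_{ij}(\br_{i'j}+\br_{ij'}-\br_{i'j'}).
  \]
  By~(I1) this also holds with $i'=0$ and $j'=k+1$. Hence
  \[
    u=\sum_{i=1}^k\mu_i(\br_{0,i},\br_{i,k+1},\br_{0,k+1})
  \]
  for integer forms~$\mu_i$. Moving $i$ alone shows, as in~2), that the
  $i$-th summand does not depend on its middle index in $(0,k+1)$. So $u$
  can be written using only the indices $0$, $1$, and $k+1$. Now apply a
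  $\gamma$ that sends them to $1$, $2$, and~$3$.
\end{IEEEproof}

\subsection{Returning to the Integers}

We use one map for the $\bq_i$ and another for the $\bp_{ij}$. The first
keeps the entries in~$H$ bounded as $k$ grows. The second may have to send
them to large integers, since disequalities can need many witnesses
below~$n$. The two maps must agree on a subspace~$W$ that contains
everything the two sides share.

\begin{lemma}\label{lem:stretch}
  Let $W$ be a subspace with $B\subseteq W\subseteq L$ such that
  \begin{enumerate}
  \item[(W1)] $W\cap H\subseteq B$, and
  \item[(W2)] if a cell occurs in some $\bp_{ij}$ and in some $\bq_l$, and
    its arguments lie in~$W$, then its value lies in~$W$.
  \end{enumerate}
  Then there are additive maps $\Phi_k,\Psi_k:\Lambda_k\to\Z$, for
  $k\geq3$, such that:
  \begin{enumerate}
  \item the tuples $\Phi_k(\bq_i)$ and $\Psi_k(\bp_{ij})$ with
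    $i,j\in\{1,\dots,k\}$ form a consistent set of certificates;
  \item $\Phi_k$ and $\Psi_k$ agree on $\Lambda_k\cap W$, and $\Phi_k$ is
    injective on the set of entries of $\bq_1,\dots,\bq_k$;
  \item if an entry of $\bq_0$ lies in~$H$, then the corresponding entry
    of $\Phi_k(\bq_i)$ depends on neither $i$ nor~$k$.
  \end{enumerate}
\end{lemma}

\begin{IEEEproof}
  Let $E_k$ be the set of differences $u-u'$, where each of $u,u'$ is $0$
  or an entry with indices in $\{1,\dots,k\}$. Put
  $H'=W\cap H=B\cap H$, a convex subspace containing~$1$.

  \emph{The part independent of~$k$.} By Lemma~\ref{lem:fixed}(1,3), the
  group $\Lambda=\Lambda_k\cap L\cap H$ is the same for all $k\geq3$. An
  element of $E_k\cap\Lambda$ involves at most four indices and is fixed
  by~$\Gamma$, so it lies in~$E_4$. The group $\Lambda/\Z$ is finitely
  generated and torsion-free, so $\Lambda$ has a basis $1,u_1,\dots,u_m$.
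  The signs of the elements of $E_4\cap\Lambda$ are a finite system of
  linear constraints on $u_1,\dots,u_m$. It is solvable in~$Z^*$, and
  hence in~$\Z$. This gives an additive map $\alpha:\Lambda\to\Z$ that
  fixes~$1$ and preserves signs on every $E_k\cap\Lambda$.

  Now fix~$k$. Since $\Lambda_k/\Lambda$ is finitely generated and
  torsion-free, $\alpha$ extends to an additive map $\Lambda_k\to\Z$.

  \emph{Two linear forms.} Let $V_k$ be the span of~$\Lambda_k$. A
  complement of $V_k\cap H'$ in $V_k\cap W$ meets $H$ only in~$0$. Extend
  it to a complement of $V_k\cap H$ in~$V_k$, and let $\pi$ be the
  projection onto $V_k\cap H$ along this complement. Then
  $\pi(V_k\cap W)\subseteq H'$. For $u\notin H$, the element $u-\pi u$
  lies outside~$H$ and has the sign of~$u$, because $H$ is convex.

  The quotient $V_k/(V_k\cap H')$ is an ordered vector space. In it, no
  non-trivial non-negative combination of positive elements is zero. By
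  Gordan's theorem~\cite{Schrijver}, any finite set of positive elements
  is therefore mapped to positive numbers by some rational linear form.
  So there is a linear $\lambda:V_k\to\Q$ that vanishes on $V_k\cap H'$,
  and preserves the signs of all $u\in E_k\setminus H'$ and of all
  $u-\pi u$ with $u\in E_k\setminus H$. Put
  \[
    \lambda_\Phi(u)=\lambda(u-\pi u),\qquad
    \lambda_\Psi(u)=\lambda(u)+\mu(u),
  \]
  where $\mu$ is a rational form vanishing on $V_k\cap W$. Choose $\mu$ so
  small that $\lambda_\Psi$ still preserves signs on $E_k\setminus H'$.
  Also require $\lambda_\Psi(u)\neq\lambda_\Phi(u')$ for all $u,u'\in E_k$
  with $u\notin W$. This is possible, since each of these finitely many
  conditions excludes a proper affine subspace of the choices for~$\mu$.
  The two forms agree on $V_k\cap W$. Moreover, $\lambda_\Phi$ vanishes on
  $V_k\cap H$, and $\lambda_\Psi$ vanishes on $V_k\cap H'$.

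  \emph{The maps.} For a large positive integer~$M$ that clears all
  denominators, let
  \[
    \Phi_k=\alpha+M\lambda_\Phi,\qquad\Psi_k=\alpha+M\lambda_\Psi .
  \]
  Both maps fix~$1$, and they agree on $\Lambda_k\cap W$. The map $\Phi_k$
  preserves signs on $E_k\cap L$: inside~$H$ it equals $\alpha$, and
  outside~$H$ the second summand dominates. In the same way, $\Psi_k$
  preserves signs on all of~$E_k$, using $H'\subseteq L\cap H$. Finally,
  \begin{equation}\label{eq:sep}
    \Psi_k(u)\neq\Phi_k(u')\quad\text{for }u,u'\in E_k,\ u\notin W .
  \end{equation}
  This proves~2). Claim~3) follows from Lemma~\ref{lem:fixed}(1), since
  $\Phi_k=\alpha$ on~$\Lambda$.

  The images are certificates. Each map is injective on the entries to
  which it is applied, so two cells on the same side cannot conflict.
  Consider a cell $(\bar a,u)$ of some $\bp_{ij}$ and a cell
  $(\bar a',u')$ of some $\bq_l$, with $\Psi_k(\bar a)=\Phi_k(\bar a')$.
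  By~\eqref{eq:sep}, $\bar a$ lies in $W\subseteq L$. Hence
  $\Phi_k(\bar a)=\Phi_k(\bar a')$, and preservation of signs gives
  $\bar a=\bar a'$. Both cells agree with~$F$, so $u=u'$. By~(W2) we have
  $u\in W$, and thus $\Psi_k(u)=\Phi_k(u')$.
\end{IEEEproof}

\section{Impossibility of Exact Reduction}

\subsection{Plain Reductions and Unguarded Selectors}

\begin{lemma}\label{lem:unary}
  Let $T$ be a set of terms that does not have polynomial growth. Let
  $\psi$ be a quantifier-free EUF+LIA formula, with $v$ and $\bar y$ among
  its variables. Suppose that for every finite $T'\subseteq T$ there are
  consistent integer certificates $\bq(t)$ for~$\psi$, $t\in T'$, with
  $v=|t|$ and pairwise distinct values of~$\bar y$. Then there is an
  integer~$n_*$ such that, for every~$k$, there are $k$ consistent integer
  certificates with $v=n_*$ and pairwise distinct values of~$\bar y$.
\end{lemma}

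\begin{IEEEproof}
  By compactness, such $\bq(t)$ exist for all $t\in T$ at once, over a
  countable $\Z$-group~$Z_1$. Let $e$ be their length. At stage~$\nu$, put
  $J_\nu=\{-\nu,\dots,\nu\}$. Choose $n_\nu\geq\nu$ such that $T$ has at
  least $R(\nu,e,|J_\nu|)\,n_\nu^{2e}$ terms of size at most~$n_\nu$. The
  subspace $\Q\subseteq V$ is convex, so Lemma~\ref{lem:ramsey} gives a
  family over $(\Q,n)$ with empty~$\bp_{ij}$. Its $v$-entries lie in~$H$,
  and its values of $\bar y$ are pairwise distinct. Apply
  Lemma~\ref{lem:stretch} with $W=\Q$.
\end{IEEEproof}

\begin{theorem}\label{thm:plain}
  An ADT that does not have polynomial growth has no exact plain
  literal-wise reduction.
\end{theorem}

\begin{IEEEproof}
  Take a sound plain reduction, and let $T$ be a sort that does not have
  polynomial growth. Let $\psi$ be the reduct of $|x|\approx v$, and let
  $\bar y=\tilde x$. For finite $T'\subseteq T$, the formula saying that
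  variables $x_t$ ($t\in T'$) are pairwise distinct and have sizes~$|t|$
  is satisfiable. So is its reduct, which gives the hypothesis of
  Lemma~\ref{lem:unary}. Hence the formula asserting $k$ distinct terms of
  size~$n_*$ has a satisfiable reduct for every~$k$. For large~$k$ this
  formula is unsatisfiable.
\end{IEEEproof}

\begin{example}\label{ex:unguarded}
  Theorem~\ref{thm:thin} does not extend to arbitrary unguarded selectors
  with unspecified values. Consider the thin ADT
\begin{lstlisting}
Word { eps; a(Word pa); b(Word pb); };
\end{lstlisting}
  Here $x\mapsto\id{pa}(\id{b}(x))$ is an unconstrained function on words.
  Take a sound reduction that also has a rule for unguarded selectors, and
  let $\psi$ be the reduct of
  \[
    |x|\approx v\wedge\id{b}(x)\approx y\wedge
    \id{pa}(y)\approx z\wedge|z|\approx v'.
  \]
  Distinct words can be given distinct values of~$v'$, so
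  Lemma~\ref{lem:unary} applies with $\bar y=v'$. It satisfies the reduct
  of $k$ copies of this formula, with $v\approx n_*$ in each copy and
  pairwise distinct~$v'$. For large~$k$ that conjunction is
  unsatisfiable.\hfill\IEEEQED
\end{example}

\subsection{Thick ADTs}

Section~\ref{sec:example} shows that a disequality rule can count. To
defeat all such rules, we do not compare the terms directly. We place them
deep inside a common context, and compare the results.

A thick ADT has a sort~$\sigma$, an infinite sort~$\tau$, and a term
$C[x,z]$ of sort~$\sigma$ built from constructors and one occurrence each
of $x:\sigma$ and $z:\tau$. To obtain it, take a constructor that violates
thinness, put $z$ in the infinite side argument, and follow the recursive
argument back to the result sort. Fill all other positions with ground
terms. For \id{Tree}, one can take $C[x,z]=\id{node}(x,z)$. Let
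$\phi_{m,n,k}$ be the flattening of
\begin{align*}
  &\bigwedge_{i=1}^k\;\bigwedge_{l=0}^{m-1}x_{i,l}\approx C[x_{i,l+1},z_l]\;\wedge\\
  &\bigwedge_{i=1}^k\big(|x_{i,m}|\approx v_i\wedge v_i\approx n\big)\;\wedge
  \bigwedge_{1\leq i<j\leq k}x_{i,0}\not\approx x_{j,0}.
\end{align*}
All $k$ chains use the same~$z_l$, so the $x_{i,m}$ must be distinct terms
of size~$n$. For fixed $m$ and~$n$, the formula is therefore unsatisfiable
once $k$ is large.

\begin{theorem}\label{thm:thick}
  For every sound literal-wise reduction of a thick ADT, there are $m$
  and~$n_*$ such that the reduct of $\phi_{m,n_*,k}$ is satisfiable for
  all~$k$. In particular, no literal-wise reduction of a thick ADT is
  exact, even on conjunctions of literals without selectors.
\end{theorem}

The proof uses a context whose side arguments have many different orders
of magnitude. A disequality certificate has a bounded number of cells, and
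we show that it can be tied to only finitely many of these orders. The
terms $x_{i,m}$ are placed at an order to which it is not tied.

\begin{IEEEproof}
  \emph{Step 1: a model for all true literals.} The sizes of the terms of
  sort~$\tau$ include an infinite arithmetic progression, obtained by
  repeating a recursive context. So there are distinct terms
  $b_1,b_2,\dots$ of sort~$\tau$ with $|b_a|=O(a)$. For a word~$w$ over
  the positive integers, define a term $t(w)$ of sort~$\sigma$: let
  $t(\varepsilon)$ be any fixed term, and let $t(aw)=C[t(w),b_a]$. The
  map~$t$ is injective, and $|t(w)|$ is at most a constant times one plus
  the sum of the letters of~$w$.

  Consider the infinite set of constraints
  \[
    x_{aw}\approx C[x_w,z_a],\quad |x_w|\approx v_w,\quad
    x_w\not\approx x_{w'}\ \ (w\neq w'),
  \]
  together with LIA literals that fix each $v_w$ to the number $|t(w)|$.
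  It is satisfiable, so every finite part has a satisfiable reduct. By
  compactness, all the reducts hold together in a countable
  $\Z$-group~$Z_1$ with a function~$F$. This gives certificates
  $\step(aw)$, $\size(w)$, and $\diff(w,w')$ for the reducts of the three
  kinds of constraints, range formulas included. They agree with~$F$, and
  with each other on shared variables. Let $e\geq1$ bound their lengths,
  and let $D$ be the number of cells of a $\diff$ certificate.

  Choose finite sets $I_0\subseteq I_1\subseteq\cdots$ with union~$Z_1$
  and $1\in I_0$, such that
  \begin{itemize}
  \item $I_h\cap\Z$ is an interval symmetric about~$0$;
  \item $I_{h+1}$ contains $u-u'$ and $F(\bar u)$ whenever $u$, $u'$, and
    the entries of $\bar u$ lie in~$I_h$;
  \item $I_{h+1}$ contains every $u\in Z_1$ with $cu\in I_h$ for some
    $c\in\{1,\dots,h\}$.
  \end{itemize}

  \emph{Step 2: a word with many scales.} Our words consist of blocks.
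  Block~$s$ starts after $m_s$ letters and has length~$\ell_s$, where
  $m_0=0$ and
  \[
    e_s=e\,(m_s+1),\quad \ell_s=2e_s+1,\quad m_{s+1}=m_s+\ell_s .
  \]
  These numbers do not depend on the stage.

  At stage $\nu\geq1$, put $h_{\nu+1}=\nu$. For $s=\nu,\dots,0$, in this
  order, put $J_s=I_{h_{s+1}+\nu}$ and $R_s=R(\nu,e_s,|J_s|)$, and choose
  a natural number
  \begin{equation}\label{eq:ns}
    n_s>\max\Big\{\nu,\ (\nu+1)R_s,\ \sum_{s<s'\leq\nu}\ell_{s'}n_{s'}\Big\}.
  \end{equation}
  Let $X_s=\{1,\dots,n_s\}^{\ell_s}$. Then choose $h_s\geq h_{s+1}$ such
  that $I_{h_s}$ contains $n_s^2$, as well as all entries of the $\step$
  and $\size$ certificates of all suffixes of words in
  $X_s\cdots X_\nu$.

  For $w\in X_0\cdots X_\nu$, let $w^{(l)}$ be $w$ without its first $l$
  letters, and put
  \[
    \bq^s(w)=\big(\step(w^{(0)}),\dots,\step(w^{(m_s-1)}),\size(w^{(m_s)})\big).
  \]
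  This is a certificate of length at most~$e_s$ for a conjunction that
  depends only on~$s$. Put $\bp(w,w')=\diff(w,w')$.

  An \emph{$s$-line} is a set of words obtained by fixing all blocks except
  block~$s$, ordered lexicographically. It has $n_s^{2e_s+1}$ elements.
  Call $w$ \emph{$s$-good} if it is the member with index~$0$ of a
  $(\nu,J_s,n_s)$-uniform subset of its $s$-line, with respect to $\bq^s$
  and~$\bp$. The words of a line that are not $s$-good contain no uniform
  subset. By Lemma~\ref{lem:ramsey}(1) and~\eqref{eq:ns}, they make up
  less than a fraction $1/(\nu+1)$ of the line. Hence some word~$w$ is
  $s$-good for all $s\leq\nu$. Fix such a word, and its uniform sets, at
  every stage.

  \emph{Step 3: the limit.} For $s\in\N$, we now also write $n_s$ for the
  limit in~$Z^*$, and $H_s$ for the corresponding convex subspace. For
  $l\in\N$, let $S_l$ be the limit of $\step(w^{(l)})$.

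  Consider the $u\in Z^*$ for which there is $c\in\N$ such that $u$ lies
  in $I_{h_s+c}$ at almost all stages. They form a subgroup closed
  under~$F$. Since $h_s\geq\nu$, this subgroup contains $u$ whenever it
  contains a positive multiple of~$u$. It therefore equals $B_s\cap Z^*$,
  where $B_s$ is its span. We have:
  \begin{enumerate}
  \item[(B1)] $B_0\supseteq B_1\supseteq\cdots$, and each $B_s\cap Z^*$
    contains~$1$ and is closed under~$F$.
  \item[(B2)] $B_s$ contains $H_s$, the entries of $S_l$ for $l\geq m_s$,
    and the entries of the limit of $\size(w^{(m_s)})$.
  \item[(B3)] $B_{s+1}\cap H_s$ is convex.
  \end{enumerate}
  Property (B2) holds by the choice of~$h_s$. For (B3), clear denominators.
  An element of $B_{s+1}\cap H_s\cap Z^*$ is, at almost all stages, an
  ordinary integer in $I_{h_{s+1}+c}$. That set then contains all integers
  of smaller absolute value.

  Each element of $B_{s+1}\cap Z^*$ lies in $J_s$ at almost all stages. So
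  for every~$s$, Lemma~\ref{lem:ramsey}(2) gives a family over
  $(B_{s+1},n_s)$. Its tuple $\bq_0$ consists of $S_0,\dots,S_{m_s-1}$ and
  the limit of $\size(w^{(m_s)})$. By~\eqref{eq:ns}, the letters of
  $w^{(m_s)}$ sum to at most $(\ell_s+1)n_s$. The $v$-entry of this size
  certificate thus lies in~$H_s$.

  \emph{Step 4: choosing the scale.} Let $U(s)$ be the span of the entries
  of $S_0,\dots,S_{m_s-1}$, and let $B_\infty=\bigcap_sB_s$. As $U(s)$ has
  finite dimension, the decreasing sequence $(U(s)\cap B_{s'})_{s'}$
  stabilises. We can therefore choose $1=s_0<s_1<\dots<s_{D+2}$ with
  \begin{equation}\label{eq:stab}
    U(s_r)\cap B_{s_{r+1}}\subseteq B_\infty\qquad(0\leq r\leq D+1).
  \end{equation}
  Put $s=s_{D+2}$, $B=B_{s+1}$, and $H=H_s$, and take the family for
  this~$s$. For $0\leq r\leq D+1$, let
  \[
    W_r=B+\sum_{\gamma\in\Gamma}\gamma\,U(s_r).
  \]
  These subspaces are $\Gamma$-invariant, increase with~$r$, and lie
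  between $B$ and~$L$.

  For each of the $D$ cells of $\bp_{01}$, there is at most one $r\geq1$
  such that its arguments all lie in $W_r$ but do not all lie
  in~$W_{r-1}$. Choose $r\in\{1,\dots,D+1\}$ for which there is no such
  cell. By invariance, no $\bp_{ij}$ has such a cell. We claim that
  $W=W_r$ satisfies the hypotheses of Lemma~\ref{lem:stretch}.

  For (W1), let $u\in W_r\cap H$. By Lemma~\ref{lem:fixed}(2), $u=u'+u''$
  with $u'\in U(s_r)$ and $u''\in B$. Then
  $u'\in H+B\subseteq B_s\subseteq B_{s_{r+1}}$. By~\eqref{eq:stab},
  $u'\in B_\infty\subseteq B$, and so $u\in B$.

  For (W2), take a cell of some $\bp_{ij}$ and of some $\bq_l$, with
  arguments in~$W_r$. By the choice of~$r$, its arguments lie
  in~$W_{r-1}$. By invariance, it is enough to show that every cell
  of~$\bq_0$ with arguments in $W_{r-1}$ has its value in~$W_r$. If the
  cell belongs to one of $S_0,\dots,S_{m_{s_r}-1}$, its value lies in
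  $U(s_r)\subseteq W_r$. Otherwise its arguments lie in $B_{s_r}$,
  by (B1) and~(B2). By Lemma~\ref{lem:fixed}(2), each argument has the form
  $u'+u''$ with $u'\in U(s_{r-1})$ and $u''\in B\subseteq B_{s_r}$. Hence
  $u'\in B_{s_r}$, and~\eqref{eq:stab} gives $u'\in B$. So all arguments
  lie in~$B$. By~(B1), the value lies in $B\subseteq W_r$.

  \emph{Step 5: the spurious models.} Put $m=m_s$, and apply
  Lemma~\ref{lem:stretch}. The $v$-entry of $\Phi_k(\bq_i)$ is an
  integer~$n_*$ that depends on neither $i$ nor~$k$. In the reduct of
  $\phi_{m,n_*,k}$, use $\Phi_k(\bq_i)$ for the $i$-th chain and its size
  literal, and use $\Psi_k(\bp_{ij})$ for $x_{i,0}\not\approx x_{j,0}$.

  These certificates agree on shared variables. Within a chain, equal
  entries have equal images. All chains give $\tilde z_l$ the same value,
  because the words of an $s$-line share their first $m$ letters. The
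  entries for $\tilde x_{i,0}$ lie in $W_0\subseteq W$, where $\Phi_k$ and
  $\Psi_k$ agree. The certificates are also consistent, so they define a
  model over~$\Z$. This covers $k\geq3$, and smaller~$k$ follow by
  dropping conjuncts.
\end{IEEEproof}

\section{Conclusions}

For basic formulas with size constraints, literal-wise rewriting to EUF+LIA
can be made exact for thin ADTs and for no others. For thick ADTs, the
rules cannot even be of bounded length if they may depend on the number of
literals in the input. Indeed, there are only finitely many reductions of a
given length, up to renaming, and each of them fails on some formula.
Theorem~\ref{thm:thick} does not restrict translations that inspect the
whole input.

Several questions remain open. Our proof gives no explicit bound on the
smallest formula on which a given reduction fails.
Example~\ref{ex:unguarded} shows that unguarded selectors with unspecified
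values are a second obstacle, and we have not determined all the thin ADTs
that it affects. Finally, to use the reduction of Theorem~\ref{thm:thin}
for interpolation as in~\cite{HR}, one would have to translate ranks and
the functions~$N_q$ back into ADT formulas.

\end{document}
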